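\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Regret Proof for Combinatorial Sleeping Bandits with Fairness Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a combinatorial sleeping bandit with fairness constraints, a player selects up to $m$ of $N$ arms per round, some arms may be unavailable, and each arm must be selected in a prescribed fraction of the rounds. Li, Liu, and Ji proved that their \emph{Learning with Fairness Guarantee (LFG)} algorithm meets these constraints and has time-average regret at most $\frac{N}{2\eta}+\frac{\beta_1\sqrt{mNT\log T}+\beta_2N}{T}$, where $T$ is the horizon and $\eta$ is a design parameter. We give a short proof of this bound, with the same $\beta_1$ and a slightly smaller $\beta_2$. The usual analysis bounds the probability that a confidence interval misses the mean. We bound the expected \emph{distance} by which it misses, and this takes only one integral, however the arm has been sampled. As a result, the proof needs no good or bad events, no union bound, and no re-indexing of rewards by play count. The only probabilistic estimate it quotes is Hoeffding's lemma for a single random variable. We also give a complete proof of the fairness guarantee.
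\end{abstract}

\section{Introduction}
In the \emph{multi-armed bandit (MAB)} model, a player repeatedly chooses among arms with unknown mean rewards and tries to earn as much as possible. Applications such as wireless scheduling add further requirements: several arms are played at once, an arm may be temporarily unavailable, and every arm is entitled to a minimum share of service. Li, Liu, and Ji~\cite{li} captured these requirements in the \emph{CSMAB-F} model. Their LFG algorithm ranks the arms by a weighted sum of a virtual queue length and an \emph{Upper Confidence Bound (UCB)}. They proved that LFG is feasibility-optimal and, as their main result, bounded its regret for every finite horizon.

However, the regret analysis is much longer than the algorithm suggests. Most of it deals with one obstacle: the number of samples of an arm is random and depends on the samples themselves. To apply Hoeffding's inequality, one must re-index the rewards by play count, take a union bound over the possible counts, and split the regret according to whether the confidence bounds hold. The shorter textbook analyses of UCB take essentially the same steps.

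In this paper, we show that these steps can be dropped. Our contributions are as follows.

First, we prove that \emph{the expected distance from the mean of an arm to its confidence interval in round $t$ is at most $2/t^3$, under any policy}. The reason is that a certain random function $M(x)\ge0$ on $[-1,1]$ has mean at most one at every $x$, yet is at least $t^3$ on an interval whose length is this distance. The random sample size cancels in the calculation.

Second, we use this estimate to prove the regret theorem of~\cite{li} at full strength, for the unmodified algorithm and all $T$ and $\eta$. The rest of the proof is a standard drift inequality and a standard sum of confidence radii. The same drift inequality gives feasibility optimality. No result of~\cite{li} is assumed.

Section~\ref{sec:related} reviews earlier proofs and the ideas we borrow. Sections~\ref{sec:model} and~\ref{sec:lfg} recall the model and the algorithm. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} concludes. The theorems are proved in the Appendix.

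\section{Related Work}\label{sec:related}
LFG combines the UCB index of~\cite{auer} with the drift-plus-penalty method of~\cite{neely}. Its regret proof in~\cite{li} builds on~\cite{hsu}. That proof introduces an auxiliary policy that knows the means, and then treats overestimation and underestimation separately, each with its own events and union bound. The work of~\cite{huang} analyzes Thompson Sampling in the same model. It keeps the auxiliary policy and splits the learning cost into four terms.

The closest work on the queueing side is~\cite{pond,liu}, which studies related algorithms for more general constraints (see~\cite{wu} for a recent application). These papers compare the algorithm directly with a solution of the offline linear program, with no auxiliary policy. We use the same comparison and claim no novelty for it. The shortest proof for LFG that we can assemble from existing arguments joins this comparison to the textbook analysis of UCB~\cite{lattimore,foster}. That route needs Hoeffding's inequality, a justification for applying it to adaptively collected samples, a union bound, and a split into good and bad events. We replace these four steps by Appendix~\ref{app:G}, which is about as long as the proof of Hoeffding's inequality alone. We keep the textbook bound on the sum of the confidence radii.

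Random sample sizes can also be handled by peeling, that is, by a union bound over geometric blocks of sample sizes (see~\cite{kaufmann}). Another tool is the method of mixtures~\cite{robbins,abbasi}, which integrates an exponential supermartingale over its parameter to construct a confidence event. Our integral is such a mixture, but we neither evaluate it nor derive an event from it.

Two further studies are close to our estimate. The work of~\cite{garivier} bounds the expected shortfall of the MOSS index below the mean, using an integrated maximal inequality together with peeling. The work of~\cite[Lemma~4.3]{combes} uses the same exponential supermartingale as we do, to bound a deviation of fixed size given a minimum number of samples. What we add is to integrate over exactly those deviation sizes that lie between the confidence radius and the actual error. We are not aware of an earlier statement of the resulting bound~\eqref{eq:G}.

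\section{System Model and Problem Formulation}\label{sec:model}
We use the model of~\cite{li}. There are $N$ arms, and arm $i$ has an unknown mean $\mu_i$ and a known weight $w_i\in(0,w_{\max}]$. In round $t=0,1,\dots$, the player sees the set $A(t)$ of available arms and plays a set $S(t)\in\mathcal{S}(A(t))$, where $\mathcal{S}(Z)\triangleq\{S\subseteq Z:|S|\le m\}$. For each $i\in S(t)$, she observes $X_i(t)\in[0,1]$ and earns $w_iX_i(t)$. Let $d_i(t)$ be the indicator of $i\in S(t)$, and let $\F_t$ be the history before round $t$.

In~\cite{li}, availabilities and rewards are drawn afresh from fixed distributions in every round. We need only two consequences: $A(t)$ has a fixed distribution $P_{\mathbf A}$ and is independent of $\F_t$, and
\begin{equation}\label{eq:mean}
\E[X_i(t)\mid\F_t,S(t)]=\mu_i .
\end{equation}

The fairness constraints are given by a vector $\mathbf r\in(0,1)^N$:
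\begin{equation}\label{eq:fair}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E[d_i(t)]\ge r_i\quad\text{for all }i.
\end{equation}
The vector $\mathbf r$ is \emph{feasible} if some policy satisfies~\eqref{eq:fair}, and we assume this throughout. An algorithm is \emph{feasibility-optimal} if it satisfies~\eqref{eq:fair} for every $\mathbf r$ in the interior of the set of feasible vectors.

An \emph{$A$-only policy} plays $S\in\mathcal S(Z)$ with a fixed probability $q_S(Z)$ whenever $A(t)=Z$. In every round, it selects arm $i$ with probability
\begin{equation}\label{eq:p}
p_i=\sum_Z P_{\mathbf A}(Z)\sum_{S\in\mathcal S(Z):\,i\in S}q_S(Z).
\end{equation}
Let $\Lambda\subseteq[0,1]^N$ be the set of all such vectors $\mathbf p$. As a linear image of a product of simplices, $\Lambda$ is convex and compact. The following fact is standard (cf.~\cite[Theorem~4.5]{neely}).

\begin{lemma}\label{lem:p}
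If $\mathbf r$ is feasible, then some $\mathbf p\in\Lambda$ satisfies $\mathbf p\ge\mathbf r$ coordinatewise.
\end{lemma}
\begin{proof}
Take a policy that satisfies~\eqref{eq:fair}. The choice $q_S(Z)=\mathbb P(S(t)=S\mid A(t)=Z)$, for $P_{\mathbf A}(Z)>0$, shows that $\E[\mathbf d(t)]\in\Lambda$. Hence the time averages of these vectors have a limit point $\mathbf p\in\Lambda$, and~\eqref{eq:fair} gives $\mathbf p\ge\mathbf r$.
\end{proof}

The benchmark is the value of the linear program of~\cite{li}, which in terms of $\mathbf p$ reads
\begin{equation}\label{eq:LP}
R^*\triangleq\max\Big\{\sum_i w_i\mu_ip_i:\ \mathbf p\in\Lambda,\ \mathbf p\ge\mathbf r\Big\}.
\end{equation}
We write $\sum_{i,t}$ for $\sum_{i=1}^N\sum_{t=0}^{T-1}$. The time-average regret of a policy $\pi$ is
\[
R_\pi(T)\triangleq R^*-\frac1T\,\E\sum_{i,t}w_iX_i(t)d_i(t).
\]

\section{The LFG Algorithm}\label{sec:lfg}
Let $h_i(t)$ be the number of plays of arm $i$ before round $t$, and let $\hat\mu_i(t)$ be the average reward observed in those plays. (In~\cite{li}, these two quantities carry the index $t-1$.) The confidence radius and the UCB estimate are
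\begin{equation}\label{eq:ucb}
b_i(t)\triangleq\sqrt{\frac{3\log t}{2h_i(t)}},\qquad
\bar\mu_i(t)\triangleq\min\{\hat\mu_i(t)+b_i(t),\,1\}.
\end{equation}
If $h_i(t)=0$, we put $\hat\mu_i(t)=b_i(t)=1$, so that $\bar\mu_i(t)=1$ as in~\cite{li}. Each arm also has a virtual queue:
\begin{equation}\label{eq:queue}
Q_i(0)=0,\qquad Q_i(t+1)=[Q_i(t)+r_i-d_i(t)]^+,
\end{equation}
where $[x]^+\triangleq\max\{x,0\}$. Given $\eta>0$, LFG plays
\begin{equation}\label{eq:rule}
S(t)\in\argmax_{S\in\mathcal S(A(t))}\sum_{i\in S}W_i(t),
\qquad W_i(t)\triangleq Q_i(t)+\eta w_i\bar\mu_i(t).
\end{equation}

\section{Main Results}\label{sec:results}
The two theorems in this section contain Theorems~1 and~2 of~\cite{li}, respectively.

\subsection{Feasibility Optimality}
\begin{theorem}\label{thm:fair}
LFG is feasibility-optimal. More precisely, let $B\triangleq\frac N2+\eta mw_{\max}$. For every feasible $\mathbf r$, every arm $i$, and every $T\ge1$,
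\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E[d_i(t)]\ge r_i-\sqrt{\frac{2B}{T}}.
\end{equation}
If $\mathbf r+\epsilon\mathbf 1$ is feasible for some $\epsilon>0$, then the queues are also strongly stable: for every $T\ge1$,
\begin{equation}\label{eq:stable}
\frac1T\sum_{i,t}\E[Q_i(t)]\le\frac B\epsilon .
\end{equation}
\end{theorem}

Appendix~\ref{app:fair} gives the proof, which is the drift argument of~\cite{neely}.

\emph{Remark}: Inequality~\eqref{eq:rate} implies~\eqref{eq:fair} directly, even when $\mathbf r$ is on the boundary of the feasible set. Thus we need no result relating different notions of queue stability.

\subsection{Upper Bound on Regret}
\begin{theorem}\label{thm:regret}
For every feasible $\mathbf r$, every $\eta>0$, and every $T\ge1$,
\begin{equation}\label{eq:regret}
R_{\mathrm{LFG}}(T)\le\frac N{2\eta}+\frac{\beta_1\sqrt{mNT\log T}+\beta_2N}{T},
\end{equation}
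where $\beta_1=2\sqrt6\,w_{\max}$ and $\beta_2=5w_{\max}$.
\end{theorem}

In~\cite{li}, $\beta_1$ is the same and $\beta_2=(1+\frac{5\pi^2}{12})w_{\max}\approx5.11\,w_{\max}$. Our proof, in Appendix~\ref{app:regret}, works with the distance from $\mu_i$ to its confidence interval,
\[
G_i(t)\triangleq\big[\,|\hat\mu_i(t)-\mu_i|-b_i(t)\,\big]^+ .
\]
Appendix~\ref{app:G} shows that, under any policy,
\begin{equation}\label{eq:G}
\E[G_i(t)]\le 2/t^3\quad\text{for all }t\ge1.
\end{equation}

\emph{Remark}: The distance is easier to control than the probability of a miss. For the radius $\sqrt{\log(1/\delta)/(2h_i(t))}$ with fixed $\delta\in(0,1)$, the proof of~\eqref{eq:G} bounds the expected distance by $2\delta$, for every policy and every $t$. The probability admits no such bound. Indeed, suppose that a policy samples a fair coin until the interval first misses the mean, and then stops. By the law of the iterated logarithm, the probability of a miss in round $t$ tends to one. An analysis based on confidence events must therefore pay for adaptive sampling, whereas~\eqref{eq:G} does not.

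\section{Conclusion}\label{sec:conclusion}
We proved both guarantees of~\cite{li} for LFG. The regret bound follows from a drift inequality, a sum of confidence radii, and the estimate~\eqref{eq:G}, which replaces all reasoning about confidence events. Since~\eqref{eq:G} holds under any policy, it may also shorten other analyses that combine UCB with queues. We have not addressed the question, raised in~\cite{li}, of whether the learning term in~\eqref{eq:regret} can be reduced to order $\log T/T$.

\appendices

\section{Proof of Theorem~\ref{thm:fair}}\label{app:fair}
\begin{proof}
Fix any $\mathbf p\in\Lambda$. The weights $W_i(t)$ are determined by $\F_t$, and $A(t)$ is independent of $\F_t$. Since a maximum is at least an average, \eqref{eq:rule} and~\eqref{eq:p} give
\[
\E\Big[\sum_iW_i(t)d_i(t)\,\Big|\,\F_t\Big]
=\sum_ZP_{\mathbf A}(Z)\max_{S\in\mathcal S(Z)}\sum_{i\in S}W_i(t)
\ge\sum_iW_i(t)p_i .
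\]
Hence $\E\sum_{i,t}W_i(t)(p_i-d_i(t))\le0$. Next, \eqref{eq:queue} implies $Q_i(t+1)^2\le Q_i(t)^2+2Q_i(t)(r_i-d_i(t))+1$, which sums to
\[
\frac12\sum_iQ_i(T)^2+\sum_{i,t}Q_i(t)(d_i(t)-r_i)\le\frac{NT}2 .
\]
Taking expectations and adding the last two bounds, we obtain, for every $\mathbf p\in\Lambda$,
\begin{equation}\label{eq:drift}
\E\Big[\frac12\sum_iQ_i(T)^2+\sum_{i,t}Q_i(t)(p_i-r_i)
+\eta\sum_{i,t}w_i\bar\mu_i(t)(p_i-d_i(t))\Big]\le\frac{NT}2 .
\end{equation}

Now let $\epsilon\ge0$ be such that $\mathbf r+\epsilon\mathbf 1$ is feasible, and choose $\mathbf p\ge\mathbf r+\epsilon\mathbf 1$ by Lemma~\ref{lem:p}. The third term in~\eqref{eq:drift} is at least $-\eta mw_{\max}T$, because $\bar\mu_i(t)\in[0,1]$ and $|S(t)|\le m$. Therefore
\[
\frac12\sum_i\E[Q_i(T)^2]+\epsilon\sum_{i,t}\E[Q_i(t)]\le BT .
\]
For $\epsilon>0$, this gives~\eqref{eq:stable}. For $\epsilon=0$, it gives $\E[Q_i(T)]\le\sqrt{2BT}$. Since $Q_i(T)\ge r_iT-\sum_{t<T}d_i(t)$ by~\eqref{eq:queue}, we obtain~\eqref{eq:rate}.
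\end{proof}

\section{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
\begin{proof}
Let $\mathbf p$ attain the maximum in~\eqref{eq:LP}. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
T\,R_{\mathrm{LFG}}(T)
&\overset{(a)}{=}\E\sum_{i,t}w_i\mu_i(p_i-d_i(t))\\
&\overset{(b)}{\le}\frac{NT}{2\eta}+\E\sum_{i,t}w_i(\bar\mu_i(t)-\mu_i)(d_i(t)-p_i)\\
&\overset{(c)}{\le}\frac{NT}{2\eta}+w_{\max}\,\E\sum_{i,t}\big(2b_i(t)d_i(t)+G_i(t)\big).
\end{aligned}
\end{equation}
Here $(a)$ uses~\eqref{eq:mean}. Step $(b)$ uses~\eqref{eq:drift}, whose first two terms are nonnegative because $\mathbf p\ge\mathbf r$. For $(c)$, the inequalities $|\hat\mu_i(t)-\mu_i|\le b_i(t)+G_i(t)$ and $\mu_i\le1$, together with~\eqref{eq:ucb}, give
\[
-G_i(t)\le\bar\mu_i(t)-\mu_i\le2b_i(t)+G_i(t).
\]
If $d_i(t)=1$, then $d_i(t)-p_i\in[0,1]$ and we use the upper bound. Otherwise $d_i(t)-p_i\in[-1,0]$ and we use the lower bound.

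At successive plays of arm $i$, the count $h_i(t)$ takes the values $0,1,2,\dots$. Using $\sum_{n=1}^hn^{-1/2}\le2\sqrt h$, and then the Cauchy--Schwarz inequality with $\sum_ih_i(T)\le mT$, we get
\[
\sum_{i,t}b_i(t)d_i(t)\le\sum_i\Big(1+\sqrt{6h_i(T)\log T}\Big)\le N+\sqrt{6mNT\log T}.
\]
Finally, $G_i(0)=0$, so~\eqref{eq:G}, which is proved in Appendix~\ref{app:G}, gives $\E\sum_{i,t}G_i(t)\le2N\sum_{t\ge1}t^{-3}\le3N$. Substituting these two bounds into~\eqref{eq:chain} gives~\eqref{eq:regret}.
\end{proof}

\section{Bounding $G_i(t)$}\label{app:G}
It remains to prove~\eqref{eq:G}. We use Hoeffding's lemma~\cite[Eq.~(4.16)]{hoeffding}: if $X\in[0,1]$ has mean $\mu$, then $\E[e^{\lambda(X-\mu)}]\le e^{\lambda^2/8}$ for every real $\lambda$.

\begin{proof}
Fix $i$ and $t\ge1$, and write $h=h_i(t)$, $b=b_i(t)$, and $\Delta=\hat\mu_i(t)-\mu_i\in[-1,1]$. For real $x$, let
\[
M(x)\triangleq\exp\big(h(4x\Delta-2x^2)\big)
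=\prod_{k=0}^{t-1}\exp\Big(d_i(k)\big(4x(X_i(k)-\mu_i)-2x^2\big)\Big).
\]
Given $\F_k$ and $S(k)$, the factors before the $k$-th are known, and the $k$-th has mean at most one, by~\eqref{eq:mean} and Hoeffding's lemma with $\lambda=4x$. Hence $\E[M(x)]\le1$ for every fixed $x$.

The points $x$ that have the sign of $\Delta$ and satisfy $b<|x|<|\Delta|$ form a possibly empty subinterval of $[-1,1]$ of length $G_i(t)$. At any such point we have $b<1$, hence $h\ge1$, and
\[
M(x)\ge e^{2hx^2}\ge e^{2hb^2}=t^3 .
\]
Thus $t^3G_i(t)\le\int_{-1}^1M(x)\,dx$ on every sample path. Since $M\ge0$, we may exchange expectation and integral to obtain
\[
t^3\,\E[G_i(t)]\le\int_{-1}^1\E[M(x)]\,dx\le2.\qedhere
\]
\end{proof}

\end{document}
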